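# Learning Sparse Local Mechanisms without Learning Their Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable with many parents may respond to only a few of them at a time. A contextual decomposition describes this by splitting the outcome space into context sets, each with its own mechanism and local parent set. The context sets may involve all $d$ parents, and if they are unrestricted, no sample size suffices to learn them. We show that the mechanisms and local parent sets can be learned nonetheless.

Suppose there are at most $N$ contexts, and in each the target is a noisy observation of an $\alpha$-Hölder function of at most $k$ parents. If the noise is known, has enough moments, and $\alpha\ge k/2$, then $n$ samples yield a list of $N$ functions that contains the active mechanism up to an average error of order
$$n^{-1/(4N-2+k/\alpha)}+(\log d/n)^{1/(4N-2)}.$$
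This holds for all measurable context sets and all distributions of the parents. It is optimal for Gaussian noise and uniform parents.

We then let the noise be additive and unknown, with a different law in each context and only a bounded first moment. Under a quantitative faithfulness condition and a lower bound on the context probabilities, $O(\log d)$ samples recover every local parent set, again for arbitrary context sets.

## 1 Introduction

Which causes act on a variable often depends on the state of the system. For discrete variables this is captured by context-specific independence (Boutilier et al., 1996). Hwang et al. (2023) extended the idea to continuous variables through context-set specific independence (CSSI) and contextual decomposition. Their method discovers a decomposition by training one network for the partition and another for the mechanisms.

This ties the easy part of the problem to the hard part. Each mechanism has few arguments, but its context set can depend on every parent, including those it declares irrelevant. A guarantee that passes through the partition must pay for the complexity of the partition. It is therefore unclear whether local independence, taken alone, has any statistical value.

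**Example 1.** Let $\mathbf X$ be uniform on $[0,1]^d$ and $U$ be standard Gaussian. Let $Y=m(\mathbf X)+U$, where $m(\mathbf x)=x_1$ on a set $\mathcal E$ and $m(\mathbf x)=x_2$ elsewhere. Hwang et al. take $d=2$ and $\mathcal E=\{x_1x_2<1/2\}$. If $\mathcal E$ is an arbitrary measurable set, then neither $\mathcal E$ nor $m$ can be learned at any uniform rate. However, for any candidate mechanisms $g_1,g_2$,
$$\mathbb E\big[(Y-g_1)(Y-g_2)-1\mid \mathbf X\big]=(m-g_1)(m-g_2).$$
The right side vanishes for the true pair, whatever $\mathcal E$ is.

Candidate mechanisms can thus be checked without knowing where each one applies. We determine how far this goes, and make three contributions.

(i) For known noise, we give an estimator of the mechanisms that never estimates the partition. For Gaussian noise and $\alpha\ge k/2$, its rate is minimax optimal up to constants (Thm. 6). The exponent depends on how many mechanisms can take nearly the same value. If the mechanisms are separated, the rate is that of a single sparse regression.

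(ii) We show that the smoothness condition cannot simply be dropped. For three sufficiently rough mechanisms, the optimal rate is polynomially slower than this formula (Prop. 7).

(iii) For unknown, context-specific additive noise with bounded first moment, we estimate the probability of every local parent set (Thm. 10). Under quantitative faithfulness and a lower bound on these probabilities, $O(\log d)$ samples give exact recovery, nested sets included (Corollary 11).

## 2 Preliminaries

Let $Y$ have parents $\mathbf X\in[0,1]^d$, where $d\ge2$. We observe $n$ independent copies of $(\mathbf X,Y)$, and write $P_n$ and $P$ for empirical and true averages. For $v\in\mathbb R^N$, let $\operatorname{dist}(t,v)=\min_j|t-v_j|$. Positive constants $C,c_0$ may change from line to line. They never depend on $n$, $d$, the law of $\mathbf X$, or the context sets.

### 2.1 Contextual Decomposition

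The CSSI $Y\perp\mathbf X_{A^c}\mid\mathbf X_A,\mathcal E$ says that, within $\mathcal E$, the law of $Y$ given $\mathbf x$ depends only on $\mathbf x_A$. A contextual decomposition partitions the outcome space into such sets (Hwang et al., 2023).

Fix $1\le k\le d$ and $\alpha>0$, and put $\gamma=k/\alpha$. Let $\mathcal H$ consist of the functions that depend on at most $k$ coordinates and have $C^\alpha$ norm at most one. They take values in $[-1,1]$. In the supremum norm, $\mathcal H$ has an $\eta$-net of log-cardinality at most
$$C(\log d+\eta^{-\gamma})\tag{1}$$
(van der Vaart and Wellner, 1996, Thm. 2.7.1).

**Definition 1 (Sparse Contextual Model).** The model has *mechanisms* $f=(f_1,\dots,f_N)\in\mathcal H^N$, where $f_c$ depends only on a *local parent set* $A_c$ with $|A_c|\le k$. It also has a *gate*, which is an arbitrary conditional law for an unobserved label $Z\in[N]$ given $\mathbf X$. Given $\mathbf X$ and $Z=c$, the law of $Y$ depends only on $c$ and $f_c(\mathbf X)$.

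A deterministic gate is a partition into sets $\mathcal E_c$ with $Y\perp\mathbf X_{A_c^c}\mid\mathbf X_{A_c},\mathcal E_c$, and $Z$ is its partition indicator. Contexts may be empty, and local parent sets may repeat. Hwang et al. also allow a leftover context with all $d$ parents. Here that context must have probability zero unless $k=d$.

### 2.2 What Cannot Be Learned

The next lemma is the classical no-free-lunch construction (Devroye, 1982).

**Lemma 2 (Context Sets Simulate Randomness).** Let $\mathbf X$ be uniform, and fix a model with any gate. For every $n$ and $\eta>0$, there is a distribution over deterministic gates such that the averaged law of $n+1$ draws of $(\mathbf X,Z,Y)$ is within $\eta$ of the original law in total variation.

*Proof.* Write $Z=z(\mathbf X,V)$ with $V$ an independent uniform variable. Cut the range of $X_1$ into $Q$ equal intervals, and draw one independent value of $V$ for each interval. This defines a deterministic gate. The two experiments agree unless two draws fall in the same interval, which has probability at most $(n+1)^2/Q$. ∎

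Taking $Z$ uniform shows that every estimator of the partition has worst-case error at least $1-1/N$, even if the mechanisms are known.

The lemma also shows that some assumption on the noise is needed. The conditional law $(1-x_1)Q_0+x_1Q_1$ has one context with parent $X_1$. It cannot be uniformly distinguished from two contexts with no parents.

## 3 Estimating Local Mechanisms under Arbitrary Context Sets

Proofs not given in the text are in Appendix A.

### 3.1 The Optimal Rate

The data carry no information about a mechanism where it is inactive. We therefore ask for a list of $N$ functions that contains the active one.

**Definition 3 (List Risk).** For an estimator $\hat g=(\hat g_1,\dots,\hat g_N)$, let
$$R_p(\hat g)=\Big(\mathbb E\operatorname{dist}\big(f_Z(\mathbf X),\hat g(\mathbf X)\big)^p\Big)^{1/p}.$$
The expectation is over the sample and a fresh pair $(\mathbf X,Z)$.

For $N=1$ this is the usual $L^p$ risk.

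**Definition 4 (Overlap Order).** Fix $0<\Delta\le1/(4N)$ and $1\le M\le N$. The class $\mathcal F_M$ consists of the $f\in\mathcal H^N$ such that, at every $\mathbf x$, each closed interval of length $\Delta$ contains at most $M$ of the values $f_1(\mathbf x),\dots,f_N(\mathbf x)$.

Thus $M=N$ imposes no restriction, and $M=1$ means that the mechanisms are separated.

**Assumption 5 (Known Noise).** For $0\le r\le 2N-1$ there are known functions $b_r$ with $\mathbb E[b_r(Y)\mid\mathbf X,Z]=f_Z(\mathbf X)^r$ and $\mathbb E\,b_r(Y)^2\le\sigma^2$.

This holds for independent additive noise with $2N-1$ known moments and a bounded moment of order $4N-2$. The $b_r$ are then polynomials found by solving a triangular system, and for Gaussian noise they are Hermite polynomials. It also holds for some non-additive noise, such as Poisson counts, where the $b_r$ are falling factorials.

**Theorem 6 (Minimax Rate).** Let $1\le p\le 2M-1$ and
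$$r_n=\min\Big\{1,\ n^{-1/(4M-2+\gamma)}+(\log d/n)^{1/(4M-2)}\Big\}.$$

(i) Under Assumption 5, there is an estimator such that, for every law of $\mathbf X$, every gate and every $f\in\mathcal F_M$,
$$R_p(\hat g)\le C\big(r_n+n^{-1/((2M-1)\gamma)}\big).$$

(ii) If $\mathbf X$ is uniform and the noise is additive standard Gaussian, then every estimator has $\sup R_p(\hat g)\ge c_0r_n$. The supremum is over $f\in\mathcal F_M$ and deterministic gates.

The constants depend only on $N,k,\alpha,\Delta,\sigma$. The two bounds match whenever $\alpha\ge k(M-1)/(2M-1)$. This covers every $M$ when $\alpha\ge k/2$, and every $\alpha$ when $M=1$.

For $M=1$ the rate is $n^{-\alpha/(2\alpha+k)}+\sqrt{\log d/n}$, the rate for one $k$-variable function with no switching. For separated mechanisms, arbitrary hidden context sets therefore cost only a constant factor. Each additional mechanism that may collide adds four to the denominator of the exponent.

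**Proposition 7 (Rough Mechanisms Are Harder).** In the setting of Thm. 6(ii) with $N=M=3$, every estimator has
$$\sup R_1(\hat g)\ge c_0\,n^{-(\gamma+48)/(\gamma(\gamma+60))}.$$
For fixed $d$ and $\gamma>240$, this exceeds $r_n$ by a power of $n$.

We have not tried to optimize the threshold 240.

### 3.2 A Witness That Does Not Involve the Gate

To compare two lists, we use a polynomial that vanishes on the second list and is nonnegative on the first. Its expectation then has the right sign under every gate. For the sharp rate, its discrete choices must depend only on coarse approximations of the lists. This keeps the family of witnesses small.

**Lemma 8 (Witness Polynomial).** Let $u,v\in[-1,1]^N$ each have at most $M$ entries in any closed interval of length $\Delta$. Let $\tilde u,\tilde v\in[-1,1]^N$ approximate them within $\varepsilon$ in every coordinate. There are $\sigma_c\in\{-1,0,1\}$ and sets $G_c\ni c$, depending only on $(\tilde u,\tilde v,\varepsilon)$, such that
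$$q(t)=\sum_{c=1}^N\sigma_c\prod_{j=1}^N(t-v_j)\prod_{i\notin G_c}(t-u_i)$$
satisfies, for all $j$ and $c$,
$$q(v_j)=0,\qquad q(u_c)\ge0,\qquad \operatorname{dist}(u_c,v)^{2M-1}\le C\big(q(u_c)+\varepsilon^{2M-1}\big).$$

*Proof.* Fix $c$, let $q_c$ be the $c$-th summand, and put $r=\operatorname{dist}(\tilde u_c,\tilde v)\le2$. If $r<4N\varepsilon$, set $\sigma_c=0$ and $G_c=\{c\}$. In this case $\operatorname{dist}(u_c,v)\le6N\varepsilon$.

Otherwise, consider the $N$ intervals $[lr/N,(l+1)r/N)$ with $0\le l<N$. One of them contains none of the $N-1$ numbers $|\tilde u_i-\tilde u_c|$, $i\ne c$. For that $l$, let
$$G_c=\{c\}\cup\{i:|\tilde u_i-\tilde u_c|<lr/N\}.$$
The approximation of each root of $q_c$ is at distance at least $(l+1)r/N$ from $\tilde u_c$. So, for $i\in G_c$, every linear factor of $q_c(u_i)$ has modulus at least $r/N-2\varepsilon\ge r/(2N)$. Its sign is the sign of $\tilde u_c$ minus the approximate root.

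Let $\sigma_c$ be the product of these signs. Then $q_c(u_i)>0$ for $i\in G_c$, and $q_c(u_i)=0$ for $i\notin G_c$. Hence every summand is nonnegative at every $u_i$.

At most $2M-1$ roots of $q_c$ lie within $\Delta/2$ of $u_c$. Therefore
$$q(u_c)\ge q_c(u_c)\ge\big(r/(2N)\big)^{2M-1}(\Delta/2)^{2N}.$$
Finally, $\operatorname{dist}(u_c,v)\le r+2\varepsilon\le2r$. ∎

**Estimator.** Put
$$\varepsilon=\max\big\{n^{-1/(4M-2+\gamma)},\ n^{-1/((2M-1)\gamma)},\ (\log d/n)^{1/(4M-2)}\big\},\qquad\delta=\varepsilon^{2M-1}.$$
If $\varepsilon>1$, the zero list suffices, so assume $\varepsilon\le1$.

Take a coarse $\varepsilon$-net and a fine $\delta$-net $\mathcal G$ of $\mathcal F_M$, both contained in $\mathcal F_M$ and of the size given by (1). For $f\in\mathcal G$, let $\tilde f$ be a nearest member of the coarse net. For $f,g\in\mathcal G$, apply Lemma 8 to $f(\mathbf x),g(\mathbf x),\tilde f(\mathbf x),\tilde g(\mathbf x)$. This gives a polynomial $q_{f,g,\mathbf x}$ of degree at most $2N-1$. Replace each power $t^r$ in it by $b_r(y)$, and call the result $W_{f,g}(\mathbf x,y)$. The estimator is
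$$\hat g\in\operatorname*{arg\,min}_{g\in\mathcal G}\ \max_{f\in\mathcal G}\ P_nW_{f,g}.$$

*Proof of Thm. 6(i).* Let $f^*$ be the true mechanisms, and choose $f^0\in\mathcal G$ within $\delta$ of $f^*$. By Assumption 5,
$$PW_{f,g}=\mathbb E\,q_{f,g,\mathbf X}\big(f^*_Z(\mathbf X)\big).$$
All these polynomials are $C$-Lipschitz on $[-1,1]$. So Lemma 8 gives, for all $f,g\in\mathcal G$,
$$|PW_{f,f^0}|\le C\delta,\qquad \mathbb E\operatorname{dist}\big(f^*_Z(\mathbf X),g(\mathbf X)\big)^{2M-1}\le C\big(PW_{f^0,g}+\delta\big).\tag{2}$$
Let $\Xi=\max_{f,g}|(P_n-P)W_{f,g}|$. By the definition of $\hat g$,
$$PW_{f^0,\hat g}\le\max_fP_nW_{f,\hat g}+\Xi\le\max_fP_nW_{f,f^0}+\Xi\le C\delta+2\Xi.\tag{3}$$

It remains to bound $\mathbb E\,\Xi$. Put $B(y)=\sum_r|b_r(y)|$, so that $|W_{f,g}|\le CB$. By (1), for $\eta\le1$ we can split $\mathcal G^2$ into
$$\exp\{C(\log d+\varepsilon^{-\gamma}+\eta^{-\gamma})\}$$
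classes, each of diameter at most $\eta$ and with constant $(\tilde f,\tilde g)$. Within a class, the signs $\sigma_c$ and sets $G_c$ agree at every $\mathbf x$. Hence two statistics from the same class differ by at most $C\eta B$.

Apply symmetrization and Dudley's entropy bound truncated at scale $\delta$ (Wainwright, 2019, Chs. 4–5). Since $\mathbb E(P_nB^2)^{1/2}\le C$,
$$\mathbb E\,\Xi\le C\delta+\frac C{\sqrt n}\int_\delta^1\sqrt{\log d+\varepsilon^{-\gamma}+\eta^{-\gamma}}\,d\eta\le C\delta+C\,\frac{\sqrt{\log d}+\varepsilon^{-\gamma/2}+\delta^{1-\gamma/2}}{\sqrt n}.$$
When $\gamma=2$, the last step uses $\log(1/\delta)\le C/\varepsilon$. By the choice of $\varepsilon$, the right side is at most $C\delta$. Now (2) and (3) give $R_{2M-1}(\hat g)\le C\varepsilon$, and $R_p$ is nondecreasing in $p$. ∎

## 4 Discovering Local Parent Sets under Unknown Noise

### 4.1 Recovering the Distribution of the Local Parent Set

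We now drop Assumption 5 and allow every $f\in\mathcal H^N$ and every $\alpha>0$. Instead, assume
$$Y=f_Z(\mathbf X)+U,\qquad U\perp\mathbf X\mid Z,\qquad\mathbb E\big[|U|\,\big|\,Z\big]\le1.\tag{4}$$
The $N$ noise laws are unknown. They need not be centered, unimodal or continuous. Our target is $\pi(A)=P(A_Z=A)$, whose support is the family of local parent sets that occur.

A local parent can be detected only if it has an effect. The following modulus measures this. It plays the role that canonicality plays in Hwang et al. (2023).

**Definition 9 (Faithfulness Modulus).**
$$\kappa(\varepsilon)=\sup\Big\{P\big(A_Z\not\subseteq S,\ |f_Z(\mathbf X)-h(\mathbf X_S)|\le\varepsilon\big):\ |S|\le k,\ h\text{ measurable}\Big\}.$$

**Theorem 10 (Discovery without the Partition).** There is $C=C(N,k,\alpha)$ with the following property. For each $\varepsilon\in(0,1/2]$ there is an estimator $\hat\pi$ such that, under (4), for every law of $\mathbf X$, every gate and every $\beta\in(0,1/2]$,
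$$n\ge\varepsilon^{-C}\log(d/\beta)\quad\Longrightarrow\quad\max_{|A|\le k}|\hat\pi(A)-\pi(A)|\le C\big(\varepsilon+\kappa(\varepsilon)\big)$$
with probability at least $1-\beta$. For fixed $N,k,\alpha,\varepsilon$, it is obtained by solving $O(d^{Nk})$ linear programs of size polynomial in $n$ and $d$.

**Corollary 11 (Exact Recovery).** Assume (4), and let $b\ge1$ and $\pi_0>0$. Suppose that:

- each $X_i$ has conditional density at most $b$ given the other parents;
- $|f_c(\mathbf x)-f_c(\mathbf x')|\ge|x_i-x_i'|/b$ whenever $\mathbf x,\mathbf x'$ differ only in a coordinate $i\in A_c$;
- every nonzero $\pi(A)$ is at least $\pi_0$.

Then, for every gate, $(2b/\pi_0)^C\log(d/\beta)$ samples recover the support of $\pi$ with probability at least $1-\beta$.

*Proof.* If $i\in A_c\setminus S$, conditioning on the other parents gives $P(|f_c(\mathbf X)-h(\mathbf X_S)|\le\varepsilon)\le2b^2\varepsilon$. Hence $\kappa(\varepsilon)\le2Nb^2\varepsilon$. Take $\varepsilon$ to be a small multiple of $\pi_0/b^2$, and threshold $\hat\pi$ at $\pi_0/2$. ∎

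This applies to Example 1 for every $\mathcal E$ with $\pi_0\le P(\mathcal E)\le1-\pi_0$. By Fano's inequality, order $\log d$ samples are already necessary to find $j$ in $Y=X_j+U$.

### 4.2 Rigidity of Mixtures of Translates

With unknown noise, a constant can move between a mechanism and its noise. A bimodal noise can also be explained as two contexts. The next lemma shows that any two explanations of the data match up to a bounded number of constant shifts.

Let $\|\cdot\|$ be the supremum norm on $[-1,1]$. Let $\Phi$ be the compact set of $1$-Lipschitz functions $\varphi:[-1,1]\to\mathbb C$ with $\varphi(0)=1$ and $\|\varphi\|\le1$. It contains the characteristic functions of the noise laws in (4).

**Lemma 12 (Rigidity).** For each $K$ there are constants $T,L$ with the following property. Given $\varphi_1,\dots,\varphi_K\in\Phi$ and $\eta\in(0,1/2]$, there is a symmetric set $\Lambda\subset\mathbb R$ with $|\Lambda|\le T$ such that the following holds. If $a,s\in[-1,1]^K$ satisfy
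$$\Big\|\sum_ja_je^{\mathrm its_j}\varphi_j(t)\Big\|\le\eta^L,\tag{5}$$
and $G\subseteq[K]$ satisfies $\operatorname{dist}(s_j-s_l,\Lambda)\ge\eta$ for all $j\in G$ and $l\notin G$, then $\big|\sum_{j\in G}a_j\big|\le\eta$.

One set $\Lambda$ serves all weights $a$, which is why the gate can be arbitrary.

### 4.3 The Estimator

Put $\eta=\varepsilon/(5N)$, and take $T$ and $L\ge1$ from Lemma 12 with $K=2N$. Set
$$T'=(T+1)^{2N},\qquad\delta=1/\lceil11\eta^{-L}\rceil,\qquad\zeta=\delta^{3N+2},\qquad\mathbb D=\delta\mathbb Z\cap[-1,1].$$
For $|S|\le k$, let $\mathcal N_S$ be a finite set of $\mathbb D$-valued functions of $\mathbf x_S$. Choose it so that it approximates within $\delta$ every member of $\mathcal H$ depending only on $\mathbf x_S$, and so that $\mathcal N_A\subseteq\mathcal N_S$ for $A\subseteq S$. Let $\mathcal N=\bigcup_S\mathcal N_S$. As in (1), we can arrange $\log|\mathcal N|\le C(\log d+\delta^{-\gamma})$.

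A *cell* is a joint level set of $3N$ members of $\mathcal N$. Each such tuple has at most $(3/\delta)^{3N}$ cells.

**Fitting any explanation.** Find $g\in\mathcal N^N$, functions $\chi_1,\dots,\chi_N$ from a finite $\delta$-net of $\Phi$, and probability vectors $w_1,\dots,w_n$ on $[N]$, subject to the following constraints. For every cell $B$ and every $t\in\mathbb D$, the real and imaginary parts of
$$\frac1n\sum_{l:\mathbf X_l\in B}\Big(e^{\mathrm itY_l}-\sum_jw_{lj}\,e^{\mathrm itg_j(\mathbf X_l)}\chi_j(t)\Big)\tag{6}$$
must have absolute value at most $\zeta+2\delta P_n(B)$. For fixed $(g,\chi)$, this is a linear program in $w$. Any feasible solution may be used, and the weights $w$ need not resemble the true labels. If there is none, output zero.

**Reading off the parent sets.** For $|S|\le k$, let
$$\hat\theta(S)=\max_{h\in\mathcal N_S^N,\ \Gamma\subset\mathbb R,\ |\Gamma|\le T'}\ \frac1n\sum_{l,j}w_{lj}\,\mathbf 1\Big\{\min_{c}\operatorname{dist}\big(g_j(\mathbf X_l)-h_c(\mathbf X_l),\Gamma\big)\le2N\eta\Big\}.$$
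All functions are $\mathbb D$-valued, so only boundedly many choices of $\Gamma$ matter. Output
$$\hat\pi(A)=\sum_{S\subseteq A}(-1)^{|A\setminus S|}\hat\theta(S).$$

*Proof of Thm. 10.* Let $\theta(S)=P(A_Z\subseteq S)$. By Möbius inversion, it suffices to show $|\hat\theta(S)-\theta(S)|\le C(\varepsilon+\kappa(\varepsilon))$ for all $|S|\le k$.

*Step 1: feasibility.* Let $\varphi_c$ be the characteristic function of the noise in context $c$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$,
$$\Big|\frac1n\sum_{l:\mathbf X_l\in B}\big(e^{\mathrm itY_l}-e^{\mathrm itf_{Z_l}(\mathbf X_l)}\varphi_{Z_l}(t)\big)\Big|\le\zeta,\qquad\big|(P_n-P)(\mathbf X\in B,Z=c)\big|\le\zeta\tag{7}$$
for all cells $B$, all $t\in\mathbb D$ and all $c$. This requires $n\ge C\zeta^{-2}(\delta^{-\gamma}+\log(d/\beta))$, which the hypothesis provides. Assume (7) from now on.

Choose $\tilde f_c\in\mathcal N_{A_c}$ within $\delta$ of $f_c$. Then $\tilde f$, net approximations of the $\varphi_c$, and the true labels form a feasible solution.

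*Step 2: matching true and fitted mass.* Fix any feasible $(g,\chi,w)$. Apply Lemma 12 to $(\varphi_1,\dots,\varphi_N,\chi_1,\dots,\chi_N)$ to obtain $\Lambda$. Let $\Lambda'$ be the set of sums of at most $2N$ elements of $\Lambda$. It is symmetric, and $|\Lambda'|\le T'$.

Take any $h\in\mathcal N^N$ and consider the cells of $(\tilde f,g,h)$. Call a cell *heavy* if $P_n(B)\ge\zeta/\delta$. The other cells have total empirical mass at most $3^{3N}\delta$.

On a heavy cell, the vector $s=(\tilde f,g)\in[-1,1]^{2N}$ is constant. For $c\le N$, let $a_c$ be the fraction of its sample points with $Z=c$. Let $a_{N+j}$ be minus the average of $w_{lj}$ over these points. We call the first $N$ indices *true*, the others *fitted*, and $|a_j|$ the *mass* of index $j$.

By (6) and (7), the sum in (5) has modulus at most $(2+3\sqrt2)\delta\le7\delta$ on $\mathbb D$. It is $4$-Lipschitz in $t$, so its norm is at most $11\delta\le\eta^L$.

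Join indices $j,l$ when $\operatorname{dist}(s_j-s_l,\Lambda)<\eta$. By Lemma 12, on every union of connected components, the true and fitted masses differ by at most $\eta$. Moreover, indices $j,l$ in the same component satisfy
$$\operatorname{dist}(s_j-s_l,\Lambda')\le2N\eta.\tag{8}$$

*Step 3: lower bound.* Choose $\Gamma=\Lambda'$, and choose $h\in\mathcal N_S^N$ with $h_c=\tilde f_c$ whenever $A_c\subseteq S$. In each heavy cell, take the components that contain such a true index $c$. By (8), all their fitted indices are counted in $\hat\theta(S)$. Summing over cells and using (7) gives $\hat\theta(S)\ge\theta(S)-\eta-C\delta$.

*Step 4: upper bound.* Let $(h,\Gamma)$ attain the maximum. In each heavy cell, take the components that contain a counted fitted index. Let $c$ be a true index in one of them. By (8), there is $c'$ such that, throughout the cell, $f_c-h_{c'}$ lies within $4N\eta+\delta\le\varepsilon$ of $\Gamma+\Lambda'$. Summing over cells and using (7),
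$$\hat\theta(S)\le\eta+C\delta+P\Big(\min_{c'}\operatorname{dist}\big(f_Z(\mathbf X)-h_{c'}(\mathbf X),\Gamma+\Lambda'\big)\le\varepsilon\Big).$$
There are at most $NT'^2$ functions $h_{c'}+\lambda$ with $\lambda\in\Gamma+\Lambda'$, and each depends only on $\mathbf x_S$. So the last probability is at most $\theta(S)+NT'^2\kappa(\varepsilon)$.

Finally, for fixed parameters there are $O(d^{Nk})$ choices of $(g,\chi)$ and $O(d^{3Nk})$ cells. ∎

## 5 Related Work

**Local independence.** Pitis et al. (2020) and Hwang et al. (2023) learn a map from states to local graphs. Hwang et al. (2024) prove that maximizers of a regularized population score identify local graphs and contexts. Our guarantees are for finite samples and are uniform over context sets. By Lemma 2, such guarantees cannot extend to the context sets themselves.

**Mixtures of experts.** Existing rates restrict the gate. It is constant in Ho et al. (2022), smooth in Huang et al. (2013), and parametric in Nguyen et al. (2026). The prediction bounds of He et al. (2026) and Ghosh et al. (2026) include a cost for the router. Kohler et al. (2019) obtain rates governed by local dimension for structured regions. List-decodable regression (Karmalkar et al., 2019) tolerates arbitrary outliers, but treats linear functions and constrains the covariates of the inliers. Kitamura and Laage (2018) and Aragam and Yang (2023) study mixtures of regressions with unknown noise. We know of no earlier sharp rate for nonparametric experts under an unrestricted gate.

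**Origins of the techniques.** The rate in Thm. 6 joins two known ones. The first is that of smooth and sparse regression (Stone, 1982; Yang and Tokdar, 2015). The second is the rate $n^{-1/(4N-2)}$ for finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020).

Several of our tools are borrowed:

- Multiplying residuals to eliminate a switching variable is the hybrid decoupling idea of Vidal et al. (2003).
- Denoised moments, interpolating polynomials and moment matching come from Lindsay (1989) and Wu and Yang (2020).
- Estimation through pairwise tests and minimum distance follows Birgé (1983) and Yatracos (1985).
- Lemma 14(a) is a weak form of Turán's lemma (see Nazarov, 1993).

The main new ingredients are Lemmas 8 and 12, which make these tools uniform over the gate.

## 6 Conclusion

In a sparse contextual model, the mechanisms and local parent sets can be learned from a number of samples logarithmic in $d$, under the noise and faithfulness conditions above, although the partition cannot. For Gaussian noise and $\alpha\ge k/2$, we found the exact rate for the mechanisms. We did not determine the exact rate for $\alpha<k(M-1)/(2M-1)$, nor the best exponent in Thm. 10, where ours is large. The estimator of Thm. 6 searches over nets, and an efficient version remains open.

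## Appendix A. Omitted Proofs

### A.1 Lower Bounds

It suffices to bound $R_1$, and we may clip estimates to $[-1,1]$. Then $R_1$ is the expectation of a bounded function of $n+1$ draws. By Lemma 2, we may therefore use randomized gates. Let $\phi$ be the standard Gaussian density.

**Lemma 13 (Moment Matching).** Let $\nu,\nu'$ be probability measures on $[-1,1]$. Suppose that $\nu-\nu'$ is supported in $[-r,r]$, where $r\le1$, and annihilates all polynomials of degree less than $J$. Then $\mathrm{KL}(\nu*\phi\,\|\,\nu'*\phi)\le C_Jr^{2J}$.

*Proof.* Taylor expansion of $\phi(y-t)$ in $t$ gives
$$|(\nu-\nu')*\phi(y)|\le C_Jr^J(1+|y|)^Je^{|y|}\phi(y).$$
Also $\nu'*\phi(y)\ge e^{-|y|-1/2}\phi(y)$. These inequalities bound the $\chi^2$ divergence, which dominates KL. ∎

*Proof of Thm. 6(ii).* Consider the map $(w,a)\mapsto(\sum_{c\le M}w_ca_c^r)_{r=0}^{2M-1}$. At positive weights and distinct atoms, its Jacobian is a rescaled confluent Vandermonde matrix, hence invertible.

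The inverse function theorem gives a smooth path of probability measures
$$\mu_s=\sum_{c\le M}w_c(s)\,\delta_{a_c(s)},\qquad s\in[0,1],$$
with positive weights and distinct atoms in $[-1,1]$. Along the path, the moments up to order $2M-2$ are constant, and $\mu_0\ne\mu_1$. The supports of $\mu_0$ and $\mu_1$ differ, because moments up to order $M-1$ determine the weights on a given support.

Given $s:[0,1]^d\to[0,1]$ and $\varepsilon\le1/(2N)$, define a model as follows.

- For $c\le M$, let $f_c(\mathbf x)=\varepsilon a_c(s(\mathbf x))$, selected with probability $(M/N)w_c(s(\mathbf x))$.
- For $1\le j\le N-M$, let $f_{M+j}\equiv j/N$, selected with probability $1/N$.

The overlap condition of Definition 4 holds. Let $\nu_{s(\mathbf x)}$ be the law of $f_Z(\mathbf x)$ given $\mathbf x$. By Lemma 13, the sample laws of any two such models have KL divergence at most $Cn\varepsilon^{4M-2}$.

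Together, $\nu_0$ and $\nu_1$ have at least $N+1$ atoms. These are $c_0\varepsilon$-separated, and each has mass at least $c_0$ under one of the two laws. So every $v\in\mathbb R^N$ satisfies
$$\int\operatorname{dist}(t,v)\,d(\nu_0+\nu_1)(t)\ge c_0\varepsilon.\tag{9}$$

Suppose we have $J\ge2$ functions $s$ whose mechanisms lie in $\mathcal H$. Suppose also that any two of them take opposite values in $\{0,1\}$ on a set of measure at least $c_0$. By (9), the losses of any list under two of these models sum to at least $c_0\varepsilon$. The reduction to testing and Fano's method (Tsybakov, 2009, Ch. 2) then give $\sup R_1\ge c_0\varepsilon$, provided $n\varepsilon^{4M-2}$ is at most a small constant times $\log J$. We use two families.

*Unknown parent.* Let $\omega:[0,1]\to[0,1]$ be smooth, equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,1]$. Take $s(\mathbf x)=\omega(x_j)$ for $j\in[d]$. Here $J=d$, and the varying mechanisms have Hölder norm $O(\varepsilon)$. So we may take $\varepsilon=c_0\min\{1,(\log d/n)^{1/(4M-2)}\}$.

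*Unknown shape.* Cut $[0,1]^k$ into $Q^k$ equal cubes, where $Q=\lceil n^{1/(\alpha(4M-2)+k)}\rceil$. Inside each cube, place a rescaled smooth bump that equals one on the concentric cube with a third of the side. Let $s$ be the sum of a subset of these bumps.

The Varshamov–Gilbert bound gives $J\ge2$ subsets with $\log J\ge c_0Q^k$, any two of which differ in at least $Q^k/8$ cubes. The varying mechanisms have Hölder norm $O(\varepsilon Q^\alpha)$. So we may take $\varepsilon=c_0Q^{-\alpha}$, which has order $n^{-1/(4M-2+\gamma)}$. ∎

*Proof of Prop. 7.* The idea is that one rough mechanism can imitate several atoms. We may assume that $n$ is large. For a large constant $C_1$, and then a small constant $c_1$, put
$$R=(c_1/n)^{1/(\gamma+60)},\qquad\eta=R^{48/\gamma},\qquad\varepsilon=R\eta,\qquad\delta=C_1R\eta^{3/2}.$$
Let $t_1<\dots<t_7$ be the points $0,\varepsilon,2\varepsilon,3\varepsilon,R-\delta,R,R+\delta$.

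The weights $1/\prod_{l\ne j}(t_j-t_l)$ alternate in sign and annihilate polynomials of degree at most five. Their moduli have order $(\varepsilon R)^{-3}$ for $j\le4$, and order $C_1^{-2}(\varepsilon R)^{-3}$ for $j\ge5$. Normalizing gives probability measures $\mu_0$ on the odd-indexed points and $\mu_1$ on the even-indexed points, with five equal moments. All their atoms have mass at least $c_0$. For $C_1$ large, the atoms at $t_5,t_6,t_7$ have mass at most $1/6$.

Cut $[0,1]^k$ into large cubes with side of order $\varepsilon^{1/\alpha}$. Cut each of them into small cubes with side of order $\delta^{1/\alpha}$. The *core* of a cube is the concentric cube with a third of the side. Make the following independent choices.

- Each large cube receives a fair bit $\theta$, and $(f_1,f_2)=(t_{1+\theta},t_{3+\theta})$ on its core.
- On the core of each small cube, $f_3$ is a constant drawn uniformly from $\{t_5,t_6,t_7\}$.

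Extend these by smooth bumps inside the cubes, around the baseline $(0,2\varepsilon,R)$. With suitable constants in the side lengths, $f\in\mathcal H^3$.

A point is *active* if it lies in both a large and a small core. A constant fraction of each large cube is active. At inactive points the gate selects mechanism 3. At an active point with $f_3=t_j$, it selects mechanism 3 with probability $3\mu_\theta(t_j)\le1/2$. Otherwise it selects 1 or 2 in proportion to the $\mu_\theta$-masses of their values. After averaging over $f_3$, the selected value has law $\mu_\theta$.

Fix a large cube. It contains $O(n\varepsilon^\gamma)=O(c_1R^{-12})$ sample points on average, and it has order $R^{-24}$ small cubes. So its sample points lie in distinct small cubes, except with probability $O(c_1^2)$. For such a design their responses are independent given $\theta$. By Lemma 13, changing $\theta$ costs KL divergence $O(R^{12})$ per point. By Pinsker's inequality, the data laws for $\theta=0$ and $\theta=1$ are within $1/2$ in total variation when $c_1$ is small.

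At an active point, mechanisms 1 and 2 are each selected with probability at least $c_0$. A list of three values misses one of $t_1,\dots,t_4$ by at least $\varepsilon/2$. Hence the cube contributes at least $c_0\varepsilon$ times its volume to the Bayes risk. Summing over cubes gives $\sup R_1\ge c_0\varepsilon$, which is the stated rate. ∎

### A.2 Rigidity

**Lemma 14 (Exponential Sums).** For each $T_0$ there is $C_0$ with the following property. Let $p(t)=\sum_{j\le T_0}z_je^{\mathrm i\lambda_jt}$ with real $|\lambda_j|\le T_0$, and let $\eta\in(0,1/2]$.

(a) $\sup_{|t|\le\eta}|p(t)|\ge\eta^{C_0}\|p\|$.

(b) If the terms are split as $p=p_1+p_2$, with the two frequency sets at distance at least $\eta$, then $\|p_1\|\le\eta^{-C_0}\|p\|$.

*Proof.* The function $p$ solves $\prod_j(\frac d{dt}-\mathrm i\lambda_j)p=0$. Solutions of this equation depend continuously on $\lambda$ and on the initial data. By compactness, $\|p\|$ is comparable to $\max_{r<T_0}|p^{(r)}(0)|$, and $\|p^{(r)}\|\le C\|p\|$ for $r\le T_0$. The constants depend only on $T_0$.

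(a) On $[-h,h]$, the Taylor polynomial of degree $T_0-1$ has supremum at least $c_0h^{T_0-1}\|p\|$. The remainder is at most $Ch^{T_0}\|p\|$. Take $h$ to be the minimum of $\eta$ and a small constant.

(b) Take a smooth cutoff that equals one at the frequencies of $p_1$ and zero at those of $p_2$, with $r$-th derivative $O(\eta^{-r})$. Let $Q$ be its interpolating polynomial at the distinct frequencies. By Newton's formula, the coefficients of $Q$ are $O(\eta^{-T_0})$. Now use $p_1=Q(-\mathrm i\frac d{dt})p$.

Since $\eta\le1/2$, constant factors can be absorbed into the exponent. ∎

*Proof of Lemma 12.* Let $L=b(K+1)$, where $b=b(K)\ge1$ is chosen below. A *row* is a vector function $v(t)=(a_je^{\mathrm its_j})_{j\le K}$ for which $(a,s)\in[-1,1]^{2K}$ satisfies (5). Treat $\varphi$ as a column vector, so that $\|v\varphi\|\le\eta^L$ for every row.

Let $m_r$ be the supremum of the norms of all $r\times r$ minors formed from rows, with $m_0=1$ and $m_{K+1}=0$. Take the largest $r\le K$ with $m_r\ge\eta^{br}$. Choose an $r\times K$ matrix $V$ of rows and a set $I$ of $r$ columns such that $D=\det V_I$ has $\|D\|\ge\eta^{br}/2$.

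Let $\Omega$ be the set of frequencies in the permutation expansions of the $r\times r$ minors of $V$. If $r=0$, then $D=1$ and $\Omega=\{0\}$. In all cases $|\Omega|\le K!$. Set $\Lambda=\Omega-\Omega$.

For a vector $u$ and a column $l$, define
$$B_l(u)=Du_l-u_I\operatorname{adj}(V_I)V_l.$$
This is zero for $l\in I$. For $l\notin I$, it is the determinant of $V_I$ bordered by $u$ and by column $l$. By the maximality of $r$, every row $v$ satisfies $\|B_l(v)\|\le\eta^{b(r+1)}$.

Now let $v$ and $G$ be as in the lemma, and let $v^G$ be $v$ with the entries outside $G$ set to zero. Expanding the determinant along $u$ shows that the frequencies of $B_l(v^G)$ lie in $\{s_j:j\in G\}+\Omega$. Likewise, those of $B_l(v-v^G)$ lie in $\{s_j:j\notin G\}+\Omega$. These two sets are at distance at least $\eta$. So Lemma 14(b) gives
$$\|B_l(v^G)\|\le\eta^{b(r+1)-C_0}.$$

Multiplying the definition of $B_l$ by $\varphi_l$ and summing over $l$ gives
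$$D\cdot(v^G\varphi)=\sum_lB_l(v^G)\,\varphi_l+v^G_I\operatorname{adj}(V_I)\,V\varphi.$$
Each entry of $V\varphi$ has norm at most $\eta^L\le\eta^{b(r+1)}$. Hence
$$\|D\cdot(v^G\varphi)\|\le\eta^{b(r+1)-C_1},\tag{10}$$
where $C_1$ depends only on $K$.

Suppose that $|\sum_{j\in G}a_j|>\eta$. The function $v^G\varphi$ is $2K$-Lipschitz and equals $\sum_{j\in G}a_j$ at zero. So its modulus is at least $\eta/2$ for $|t|\le\eta/(4K)$. Applying Lemma 14(a) to $D$ on this interval gives
$$\|D\cdot(v^G\varphi)\|\ge\eta^{br+C_2},$$
where $C_2$ depends only on $K$. Choosing $b>C_1+C_2$ contradicts (10). ∎
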